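# An elementary proof of the universal rate for intermittent estimation at memory words

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morvai and Weiss (2024) estimate the conditional distribution of the next output of a countable alphabet stationary ergodic process along stopping times of positive density, with an explicit almost sure rate. Their proof rests on the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. We prove their theorem, for the same scheme and under the same summability condition, without that inequality. In its place we add one atom to a distribution and compare two product measures. The proof needs only the ergodic theorem, the Borel–Cantelli lemma and two calculus bounds for the logarithm.

*Key words and phrases.* Intermittent estimation, memory words, empirical distribution function.

## 1. Introduction

Suppose that we observe a stationary ergodic process over a countable alphabet and wish to estimate the conditional distribution of its next output. No scheme which answers at every time is almost surely consistent for all such processes (cf. Bailey (1976), Ryabko (1988)). An intermittent scheme answers only at stopping times of its own choosing. The scheme of Morvai and Weiss (2024) stops when the data end in a listed memory word which appeared early and has recurred often. Their main result, Theorem 3.3 there, gives a rate for the uniform error of the estimate, and the rate does not depend on the process. Their Theorem 3.1 gives the density of the stopping times. We reprove both.

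The letters following the occurrences of a memory word are independent and identically distributed (cf. Lemma 1 in Morvai and Weiss (2007)). A union bound then reduces the problem to one about independent samples. This short reduction is due to Morvai and Weiss and we keep it. The difficulty lies in the remaining step, for which they quote
$$P\Big(\sup_z|F_N(z)-F(z)|>\epsilon\Big)\le 2e^{-2N\epsilon^2},\tag{1.1}$$
where $F_N$ is the empirical distribution function of $N$ independent observations from $F$ (cf. Dvoretzky et al. (1956), Massart (1990)). Their summability condition is exactly the one which (1.1) produces. It leaves no room for a smaller constant in the exponent, or for a power of $N$ in front.

Massart's proof of (1.1) is long. Reeve (2024) found a much shorter one. It applies Doob's inequality to the reverse martingale
$$z\mapsto(1+a)^{-N}\big(1+a/F(z)\big)^{NF_N(z)},\tag{1.2}$$
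selects $a$ by proving that a function of two variables has a saddle point, and ends with a Pinsker type inequality. Le Boudec (2026) presents a further simplification of the proof of (1.1); we know that paper only from its abstract. For older bounds on the one sided deviation cf. Whittle (1961).

Our observation is that the theorem does not need (1.1). It follows at full strength from the one sided bound
$$P\Big(\sup_z\,(F_N(z)-F(z))>\epsilon\Big)\le(1+2\epsilon)^Ne^{-2N\epsilon},\tag{1.3}$$
which holds for a simple reason. An extra atom of mass $2\epsilon$ placed far to the left multiplies the total mass of the sample space by $(1+2\epsilon)^N$, while it multiplies the mass of the event in (1.3) by at least $e^{2N\epsilon}$.

The likelihood ratio behind this comparison is Reeve's martingale (1.2), and the partition we use is the one from the usual proof of a maximal inequality. Our contribution consists of two points. First, the explicit value $a=2\epsilon$ works for all $z$ at once, by the convexity of $1/x$. No parameter has to be optimized, and no relative entropy or martingale theory enters. Second, this choice costs only a term of order $N\epsilon^3$ in the exponent, and in the estimation problem one may always assume $N\epsilon^3\le1$. The bound (1.3) is weaker than the known sharp one, and its only merit is its proof.

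Section 2 fixes the notation. In Section 3.1 we describe the scheme, and in Sections 3.2 and 3.3 we prove the main result. Section 3.4, on conditional expectations, and Section 4, on Markov chains of unknown order, are complements which the main proof does not use. Section 5 is a summary. The proof of (1.3) is given in the Appendix and can be read first.

## 2. Preliminaries

Throughout, $\{X_n\}_{n=-\infty}^{\infty}$ is a stationary ergodic process with values in a finite or countably infinite set $\mathcal X$, and $s:\mathcal X\to\mathbb R$ is an arbitrary function. We write $X_i^j=(X_i,\dots,X_j)$. For a finite word $w$, possibly empty, $|w|$ is its length, $p(w)$ is its probability, and $p(y|w)=p(wy)/p(w)$.

**Definition 2.1.** A word $w$ with $p(w)>0$ is a *memory word* if $p(y|vw)=p(y|w)$ for all words $v$ and letters $y$ with $p(vwy)>0$.

If $p(vw)>0$, this equality holds for every $y$, since a probability vector which agrees with another on the support of the latter is equal to it.

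**Definition 2.2.** A set $\mathcal V$ of words is *mnemonic* if each of its elements is a memory word or has probability zero.

Fix $0<\gamma<1$ and a nonnegative, continuous, strictly increasing function $f$ on $(1,\infty)$ with $f(t)\to\infty$ and $f(t)/t\to0$. Its inverse $g$ is defined at all large $m$ and satisfies $g(m)/m\to\infty$. Put
$$N_m=\lceil g(m)^{1-\gamma}\rceil .$$

## 3. Intermittent Estimation with a Given Mnemonic Set

### 3.1. Description of the Scheme

Let $\mathcal V$ be a mnemonic set containing at least one memory word. Let $W_t$ be the shortest suffix of $X_{-\infty}^t$ which belongs to $\mathcal V$, and put $W_t=*$ if there is none. For $w\in\mathcal V$ let $\pi_w=P(W_0=w)$, and put
$$\mathcal V^+=\{w\in\mathcal V:\pi_w>0\},\qquad \pi=\sum_{w\in\mathcal V^+}\pi_w=P\Big(\bigcup_{k\ge0}\{X_{-k+1}^0\in\mathcal V\}\Big)>0 .$$
The set $\mathcal V^+$ is countable and consists of memory words. Almost surely every $W_t$ lies in $\mathcal V^+\cup\{*\}$.

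Call a time $t\ge2$ *accepted* if $w=W_t$ is a word and, with $m=\lfloor f(t)\rfloor$,

1. $f(t)<t$ and $g(m)$ is defined;
2. the event $S_{m,w}=\{W_i=w\text{ for some }|w|\le i<m\}$ occurs;
3. $W_j=w$ for at least $N_m$ indices $j$ with $m<j<\lfloor g(m)\rfloor$.

Let $\lambda_1<\lambda_2<\cdots$ be the accepted times.

For $w\in\mathcal V^+$ and $m>|w|$, let $j_1<j_2<\cdots$ be the times $j>m$ with $W_j=w$. By ergodicity there are almost surely infinitely many. Put
$$Z_i^{m,w}=s(X_{j_i+1}),\qquad F_{m,w}(z)=\frac1{N_m}\sum_{i=1}^{N_m}I_{\{Z_i^{m,w}\le z\}} .$$
The estimate at time $\lambda_n$ is
$$\hat F_{\lambda_n}=F_{m,w},\qquad\text{where } m=\lfloor f(\lambda_n)\rfloor,\quad w=W_{\lambda_n}.$$
Since $g(\lfloor f(t)\rfloor)\le t$, both the acceptance of $t$ and the estimate made there are determined by $X_0^t$. These are the stopping times and estimates (3.4)–(3.6) of Morvai and Weiss (2024), whose look back time at $t$ is $|W_t|$.

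### 3.2. Result on the Density of the Stopping Times

**Theorem 3.1.** *(Theorem 3.1 in Morvai and Weiss (2024)) Let $\{X_n\}$ be a stationary ergodic process over a countable alphabet, and let $\mathcal V$ be a mnemonic set containing a memory word. Then almost surely all $\lambda_n$ are finite and*
$$\lim_{n\to\infty}\frac{\lambda_n}{n}=\frac1\pi .$$

*Proof:* We follow the original argument. By the ergodic theorem, almost surely $\{t:W_t\ne*\}$ has density $\pi$ and $\{t:W_t=w\}$ has density $\pi_w$ for every $w\in\mathcal V^+$. In particular the accepted times have upper density at most $\pi$.

Fix $w\in\mathcal V^+$. Conditions 1 and 2 hold for large $t$. So does condition 3, because $m=o(g(m))$ makes the count there $(\pi_w+o(1))g(m)$, while $N_m=o(g(m))$. Thus all but finitely many $t$ with $W_t=w$ are accepted. The lower density of the accepted times is therefore at least every finite sum of the $\pi_w$, and so at least $\pi$. Hence $n/\lambda_n\to\pi$, which proves Theorem 3.1. ∎

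### 3.3. Result on the Conditional Distribution

**Theorem 3.2.** *(Theorem 3.3 in Morvai and Weiss (2024)) Let $\{X_n\}$ be a stationary ergodic process over a countable alphabet, and let $\mathcal V$ be a mnemonic set containing a memory word. Let $\epsilon_m>0$ satisfy*
$$\sum_m m\,e^{-2g(m)^{1-\gamma}\epsilon_m^2}<\infty.\tag{3.1}$$
*Then almost surely, for all large $n$,*
$$\sup_z\Big|\hat F_{\lambda_n}(z)-P\big(s(X_{\lambda_n+1})\le z\,\big|\,X_0^{\lambda_n}\big)\Big|\le\epsilon_{\lfloor f(\lambda_n)\rfloor}.$$

*Proof:* For $w\in\mathcal V^+$ let $F_w(z)=\sum_{y:\,s(y)\le z}p(y|w)$. For every finite stopping time $\sigma$,
$$P\big(s(X_{\sigma+1})\le z\,\big|\,X_0^\sigma\big)=F_w(z)\quad\text{on }\{W_\sigma=w,\ \sigma\ge|w|\}.\tag{3.2}$$
For constant $\sigma$ this is Definition 2.1, and the general case follows by splitting according to the value of $\sigma$.

Let $m>|w|$ and take $\sigma=j_i$. The segment $X_0^{j_i}$ determines $X_0^m$ and $Z_1^{m,w},\dots,Z_{i-1}^{m,w}$. So (3.2) shows that the $Z_i^{m,w}$ are independent with common distribution function $F_w$, and that the whole sequence is independent of $X_0^m$. Hence the event
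$$B_{m,w}=\Big\{\sup_z|F_{m,w}(z)-F_w(z)|>\epsilon_m\Big\}$$
is independent of $S_{m,w}$. Also $P(S_{m,w})\le m\pi_w$ by stationarity. Therefore, with $w$ running over the words in $\mathcal V^+$ shorter than $m$,
$$P\Big(\bigcup_w\,(S_{m,w}\cap B_{m,w})\Big)\le m\sum_w\pi_wP(B_{m,w}).\tag{3.3}$$
By Corollary 6.2, proved in the Appendix, the right side is at most
$$30\,m\,e^{-2N_m\epsilon_m^2}+30\,m\,e^{-2N_m^{1/3}}.$$
The first term is summable by (3.1). The second is summable because $N_m\ge m^{1-\gamma}$ for large $m$. By the Borel–Cantelli lemma, almost surely for all large $m$ there is no $w$ for which both $S_{m,w}$ and $B_{m,w}$ occur.

Now take $m=\lfloor f(\lambda_n)\rfloor$, which tends to infinity, and $w=W_{\lambda_n}$. The event $S_{m,w}$ occurs because $\lambda_n$ is accepted, so for large $n$ the event $B_{m,w}$ does not. Here $F_{m,w}=\hat F_{\lambda_n}$, and by (3.2) with $\sigma=\lambda_n$ the function $F_w$ is the true conditional distribution function. This proves Theorem 3.2. ∎

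*Remark 3.3.* Hoeffding's inequality on a grid of quantiles would not give the theorem. For example, $f=\log$ and $\epsilon_m^2=2g(m)^{-(1-\gamma)}\log m$ satisfy (3.1). The grid then needs at least of the order of $1/\epsilon_m$ points, which is exponential in $m$, while the bound at each point is only of order $m^{-4}$.

### 3.4. Result on the Conditional Expectation

The companion theorem for means also follows from (3.3). We record it for completeness and claim no new idea for it. Let $h_n$ be the mean of $\hat F_{\lambda_n}$.

**Theorem 3.4.** *(Theorem 3.11 in Morvai and Weiss (2024)) In the setting of Theorem 3.1, suppose that $E|s(X_1)|^\alpha<\infty$ for some $\alpha>1$. Put $\omega=\min(\alpha-1,\alpha/2)$, and let $\delta\ge0$ satisfy $\sum_m m^{1+\delta\alpha}g(m)^{-(1-\gamma)\omega}<\infty$. Then for every $\epsilon>0$, almost surely for all large $n$,*
$$\big|h_n-E\big(s(X_{\lambda_n+1})\,|\,X_0^{\lambda_n}\big)\big|\le\epsilon\lfloor f(\lambda_n)\rfloor^{-\delta}.$$
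*If also $Es(X_1)^2<\infty$, then for these $n$ the conditional mean square error of $h_n$ exceeds that of the conditional expectation by at most $\epsilon^2\lfloor f(\lambda_n)\rfloor^{-2\delta}$.*

*Proof:* We use the classical symmetrization argument (cf. Marcinkiewicz and Zygmund (1937)). Khintchine's inequality states that $E|\sum r_ia_i|^\alpha\le K_\alpha(\sum a_i^2)^{\alpha/2}$ for real $a_i$ and independent fair signs $r_i$, with $K_\alpha$ depending only on $\alpha$. Let $Z_1,\dots,Z_N,Z_1',\dots,Z_N'$ be independent and identically distributed, and independent of the signs. Put $D_i=Z_i-Z_i'$. Then
$$E\Big|\sum_i(Z_i-EZ_i)\Big|^\alpha\le E\Big|\sum_ir_iD_i\Big|^\alpha\le K_\alpha E\Big(\sum_iD_i^2\Big)^{\alpha/2}\le2^\alpha K_\alpha N^{\alpha-\omega}E|Z_1|^\alpha .$$
The first step uses Jensen's inequality and the symmetry of the $D_i$. The last uses that $x^{\alpha/2}$ is subadditive for $\alpha\le2$ and convex for $\alpha\ge2$.

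In (3.3), let $B_{m,w}$ now be the event that the means of $F_{m,w}$ and $F_w$ differ by more than $\epsilon m^{-\delta}$. We have $\sum_w\pi_wE|Z_1^{m,w}|^\alpha\le E|s(X_1)|^\alpha$, so by Markov's inequality the right side of (3.3) is at most
$$2^\alpha K_\alpha\,\epsilon^{-\alpha}\,m^{1+\delta\alpha}N_m^{-\omega}\,E|s(X_1)|^\alpha.$$
This is summable, and the first assertion follows as before. The excess conditional mean square error is the square of the error just bounded. This proves Theorem 3.4. ∎

## 4. An Application: Estimated Mnemonic Sets and Markov Chains of Unknown Order

Suppose that at time $t$ the rules of Section 3.1 are applied with a set $\mathcal V_t$ computed from $X_0^t$. Let $\lambda_n^*$ be the resulting stopping times.

**Corollary 4.1.** *(Cf. Section 4 in Morvai and Weiss (2024)) Suppose that almost surely $\mathcal V_t=\mathcal V$ for all large $t$, where $\mathcal V$ is a fixed mnemonic set containing a memory word. Then Theorems 3.1, 3.2 and 3.4 hold for $\lambda_n^*$ and the corresponding estimates.*

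*Proof:* The decision to accept $t$ and the estimate made there depend only on $X_0^t$ and the set in use. So from some time on the two schemes accept the same times and give the same estimates. For either scheme, the target at an accepted time $t$ is the conditional law of $s(X_{t+1})$ given $X_0^t$. Finitely many times affect none of the conclusions. This proves Corollary 4.1. ∎

Morvai and Weiss (2005) give an estimator $k_t(X_0^t)$ which, for every stationary ergodic countable alphabet Markov chain of finite order $k$, almost surely equals $k$ for all large $t$. Take $\mathcal V_t=\mathcal X^{k_t}$ and $\mathcal V=\mathcal X^k$. Then $\pi=1$, so for all such chains the rates above hold along stopping times of density one.

## 5. Conclusion

The universal rate of Morvai and Weiss comes from three elementary facts. The successors of a memory word are independent. At most $m$ words are eligible at stage $m$. An added atom of mass $2\epsilon$ inflates the event of a one sided deviation of size $\epsilon$ by at least $e^{2N\epsilon}$. The last fact replaces the Dvoretzky–Kiefer–Wolfowitz–Massart inequality, with no change in the scheme, the class of processes or the admissible rates.

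## 6. Appendix

Let $Z_1,\dots,Z_N$ be independent real random variables with common law $\mu$ and distribution function $F$, not necessarily continuous. Let $F_N$ be their empirical distribution function.

**Lemma 6.1.** *For every $\epsilon>0$,*
$$P\Big(\sup_z\,(F_N(z)-F(z))>\epsilon\Big)\le(1+2\epsilon)^Ne^{-2N\epsilon}.$$

*Proof:* By right continuity the supremum may be taken over the rationals, so it suffices to prove the bound with $z$ restricted to a finite set $T$. Let $\nu$ be $\mu$ plus an atom of mass $2\epsilon$ at $\min T$. For each $z\in T$, the measure $\nu$ gives mass $F(z)+2\epsilon$ to $(-\infty,z]$ and agrees with $\mu$ on $(z,\infty)$.

Call $z\in T$ *bad* for $y\in\mathbb R^N$ if more than $N(F(z)+\epsilon)$ coordinates of $y$ are at most $z$. We have to bound $\mu^N(A)$, where $A$ is the set of $y$ which have a bad point.

Partition $A$ into cells according to the largest bad point $z$ and the set $J=\{i:y_i\le z\}$. Moving the coordinates indexed by $J$ within $(-\infty,z]$ does not change the count at $z$ or at any larger point. So each cell is a product
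$$C=(-\infty,z]^J\times D,\qquad D\subseteq(z,\infty)^{J^c}.$$
Suppose that $\mu^N(C)>0$ and put $u=F(z)$. Then $|J|>N(u+\epsilon)$. In particular $J$ is not empty, so $u>0$. The factor $D$ has the same mass under both product measures, and therefore
$$\log\frac{\nu^N(C)}{\mu^N(C)}=|J|\log\frac{u+2\epsilon}{u}=|J|\int_u^{u+2\epsilon}\frac{dx}{x}\ \ge\ |J|\,\frac{2\epsilon}{u+\epsilon}\ \ge\ 2N\epsilon .$$
The first inequality holds because the average of the convex function $1/x$ over an interval is at least its value at the midpoint. Summing over the cells gives
$$e^{2N\epsilon}\mu^N(A)\le\nu^N(\mathbb R^N)=(1+2\epsilon)^N.$$
This proves Lemma 6.1. ∎

**Corollary 6.2.** *For every $\epsilon>0$,*
$$P\Big(\sup_z|F_N(z)-F(z)|>\epsilon\Big)\le30\Big(e^{-2N\epsilon^2}+e^{-2N^{1/3}}\Big).$$

*Proof:* Let $G$ and $G_N$ be the true and empirical distribution functions of the $-Z_i$. Then $F(z)-F_N(z)$ is the left limit of $G_N-G$ at $-z$, so the bound of Lemma 6.1 holds for $F-F_N$ too. Apply both bounds at $\eta=\min(\epsilon,N^{-1/3})$. Since $\log(1+x)\le x-x^2/2+x^3/3$ for $x\ge0$, and $N\eta^3\le1$, the probability in question is at most
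$$2e^{-2N\eta^2+8N\eta^3/3}\le2e^{8/3}e^{-2N\eta^2}\le30\,e^{-2N\eta^2}.$$
Finally, $N\eta^2$ is either $N\epsilon^2$ or $N^{1/3}$. This proves Corollary 6.2. ∎
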